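\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{proof}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}

\title{Sharp settling rates for the step response of mechanical systems driven through their dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compliance of a mechanical system can be read off from its step response once the transient has died out. This paper studies how long that takes for linear systems with symmetric stiffness and damping in which the force enters through the damper. If there are $O(r^p)$ natural frequencies below $r$, then the transient obeys an algebraic decay bound whose exponent depends only on $p$. For $p<4$ its displacement norm is $o(t^{-1/2})$. No observability or geometric control condition is needed. For the boundary damped wave equation on a bounded Lipschitz domain, the energy of the transient is $O(t^{-1}\log t)$ in dimension two and $O(t^{-1/(d-1)})$ in dimension $d\ge3$. Examples with smooth domain, smooth stiffness and continuous damping show that these two bounds cannot be improved by any factor tending to zero. For smooth wave equations in dimensions two and three, the optimal rate is also found for the least squares estimate of the compliance from a fixed number of snapshots, taken at fixed fractions of the simulation time.
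\end{abstract}

\noindent{\bf Keywords}: Compliance, Step response, Boundary control systems, Non-uniform stability, Lower bounds.

\noindent{\bf AMS subject classification.} 93C20, 35B40, 35L05, 47D06, 93B11.

\section{Introduction}

Zwart, Veldman and Sharifi \cite{ZVS} characterize the mass, velocity and compliance terms of a mechanical system through a step response of the form
\begin{equation}\label{eq:form}
 \omega(t)=\omega_2\frac{t^2}{2}+\omega_1t+\omega_0+\omega_{st}(t),\qquad \omega_{st}(t)\to0 .
\end{equation}
They propose to estimate the compliance $\omega_0$ by a least squares fit to snapshots which are taken so late that the transient $\omega_{st}$ can be neglected. No rate for $\omega_{st}$ is given. The question addressed here is which rate can be guaranteed.

General stability theory gives a discouraging answer. For a smooth wave equation with a damper on an arbitrary open part of the boundary, classical solutions decay like $1/\log t$, see Lebeau and Robbiano \cite{LR} and Fu \cite{Fu}. This yields $\|\omega_{st}(t)\|=O(1/\log t)$. Logarithmic rates are in general optimal for locally damped waves \cite{Lebeau}, and algebraic rates are usually derived from geometric or observability conditions, see Chill et al.\ \cite{Chill}. It is also shown in \cite{Chill} that a resolvent bound improves to its square root when the input acts through the damper. For an exponentially large resolvent, this improvement leaves the rate logarithmic.

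In this paper it is shown that the step response is much better behaved if the force acts through the damper, as it does in the beam example of \cite{ZVS}. A weakly damped mode is then also weakly excited, and a polynomial bound on the number of natural frequencies suffices for algebraic decay. For the boundary damped wave equation the following rates are obtained.
\begin{center}
\begin{tabular}{c|c|c}
dimension & energy of $\omega_{st}$ & $\|\omega_{st}\|$ and error in the compliance\\ \hline
$2$ & $t^{-1}\log t$ & $t^{-1/2}(\log t)^{-1}$\\
$3$ & $t^{-1/2}$ & $t^{-1/2}(\log t)^{-1/2}$
\end{tabular}
\end{center}
The energy bounds hold for bounded Lipschitz domains and bounded measurable coefficients. The last column requires a smooth domain and smooth coefficients; otherwise $o(t^{-1/2})$ is obtained. It refers to the fit of \cite{ZVS} with a fixed number of snapshots at fixed fractions of $t$.

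The main result is that none of these four rates can be improved by a factor tending to zero. The examples have smooth domains and coefficients, except that the damping is only continuous for the energy in dimension three. The exponent $1/2$ for the displacement is also a barrier for individual systems. A strongly stable system with $O(r^p)$ natural frequencies below $r$, $p<4$, has a better exponent if and only if it is polynomially stable.

The energy balance that is used is that of Weiss and Tucsnak \cite{WT}. That many weakly coupled resonances can add up to a power law is known in random matrix scattering, see Dittes, Harney and M\"uller \cite{DHM}. A related frequency domain result is due to Lafontaine, Spence and Wunsch \cite{LSW}, who use the counting of resonances to bound a trapping resolvent polynomially outside a small set of frequencies. For a time domain estimate the exceptional frequencies have to be included, and this is where the collocation of force and damper enters.

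Section \ref{sec:2} introduces the systems. Section \ref{sec:3} contains the decay rates and the relation with polynomial stability, and Section \ref{sec:4} the construction which shows optimality. A string, a beam and a plate are treated in Section \ref{sec:5}.

\section{The transient, time and frequency domain}\label{sec:2}

Let $V\subset X$ be real Hilbert spaces with dense and compact embedding, so that $V\subset X\subset V^*$. They are complexified when needed. Let $\A\in\mathcal L(V,V^*)$ be symmetric and non-negative. Write $a(v,w)=\langle\A v,w\rangle$ and $a(v)=a(v,v)$, and assume that $\|v\|_V^2=a(v)+\|v\|_X^2$. Let $U$ be a Hilbert space and $B\in\mathcal L(U,V^*)$. The system under consideration is
\begin{equation}\label{eq:sys}
 \ddot\omega+\D\dot\omega+\A\omega=Bu_0,\qquad \D=BB^*,\qquad \omega(0)=\dot\omega(0)=0 .
\end{equation}
A load $f\in V^*$ is of the form $Bu_0$ precisely when $|\langle f,v\rangle|\le C\|B^*v\|$ for all $v\in V$. This is the meaning of ``driven through the damper''. Boundary dampers and localized viscous or structural damping are all allowed.

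Let $\varphi_n$ be an orthonormal basis of $X$ with $\A\varphi_n=\lambda_n\varphi_n$. It is assumed throughout that, for some $p>0$,
\begin{equation}\label{eq:weyl}
 N(r):=\#\{n\mid\lambda_n\le r^2\}\le Cr^p,\qquad r\ge1 .
\end{equation}
Constants $C$ may depend on the system, but not on $t$ or $u_0$.

Let $K=\ker\A$ be the finite-dimensional space of rigid body modes. The solution of \eqref{eq:sys} stays orthogonal to $K\cap\ker B^*$. After passing to the orthogonal complement of this space, it may be assumed that $B^*$ is injective on $K$. Since the range of $\A$ is the annihilator of $K$, the map
\begin{equation}\label{eq:iso}
 K\times(V/K)\to V^*,\qquad (v,w)\mapsto\D v+\A w
\end{equation}
is then an isomorphism. On $H=(V/K)\times X$, with $\|(w,v)\|^2=a(w)+\|v\|^2$, define
\[
 \Ab(w,v)=(v,-\A w-\D v),\qquad \mathbf D(\Ab)=\{(w,v)\mid v\in V,\ \A w+\D v\in X\}.
\]
By \eqref{eq:iso}, $\Ab$ is boundedly invertible. Moreover, $\re\langle\Ab z,z\rangle=-\|B^*v\|^2$ for $z=(w,v)\in\mathbf D(\Ab)$. Hence $\Ab$ generates a contraction semigroup $S(t)$, and the second component $v(t)$ of $S(t)z$ satisfies
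\begin{equation}\label{eq:diss}
 2\int_0^\infty\|B^*v(t)\|^2dt\le\|z\|^2 .
\end{equation}
As usual, $B^*v(\cdot)$ is defined for all $z\in H$ by continuous extension. With $J(w,v)=(-w,v)$, the operator $J\Ab$ is symmetric and invertible, so $\Ab^*=J\Ab J$. Write $R(s)=(s-\Ab)^{-1}$ and
\[
 m(t)=\|S(t)\Ab^{-1}\| .
\]
The system is \emph{polynomially stable} if $m(t)=O(t^{-\alpha})$ for some $\alpha>0$.

Two applications of \eqref{eq:iso} give unique $\omega_1\in K$, $\omega_0\in V$ and $\omega_{-1}\in V/K$ with
\begin{equation}\label{eq:chain}
 \D\omega_1+\A\omega_0=Bu_0,\qquad \omega_1+\D\omega_0+\A\omega_{-1}=0 .
\end{equation}
Put $z_1=-(\omega_0,\omega_1)$ and $z_2=-(\omega_{-1},\omega_0)=\Ab^{-1}z_1$, and let $\omega_{st}(t)$ be the second component of $S(t)z_2$. Then $S(t)z_1=(\omega_{st}(t),\dot\omega_{st}(t))$, and substitution shows that the solution of \eqref{eq:sys} is
\[
 \omega(t)=\omega_1t+\omega_0+\omega_{st}(t).
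\]
The non-increasing functions
\[
 E_k(t)=\sup_{\|u_0\|\le1}\|S(t)z_k\|^2,\qquad k=1,2,
\]
control the transient. For $\|u_0\|\le1$, its energy $a(\omega_{st})+\|\dot\omega_{st}\|^2$ is at most $E_1$, and $\|\omega_{st}\|^2\le E_2$.

For $\re s>0$, the operator $P(s)=s^2+s\D+\A$ is invertible from $V$ to $V^*$ by the Lax--Milgram lemma. The transfer function is $G(s)=P(s)^{-1}B$. As $R(s)$ is analytic at zero, $G(s)u_0=\omega_1/s+\omega_0+O(s)$, so $\omega_0$ is the compliance. Since $(\omega,\dot\omega)=S(t)z_1-z_1$ in $H$,
\begin{equation}\label{eq:Y}
 Y(s):=\big(G(s)u_0,\,sG(s)u_0\big)=\Ab R(s)z_1 .
\end{equation}

Finally, fix $0<\theta_1<\dots<\theta_{n_s}=1$ with $n_s\ge3$, and fit a quadratic polynomial to the snapshots $\omega(\theta_it)$ by least squares. The constant term of the fit is $\sum_ic_i\omega(\theta_it)$, where the $c_i$ do not depend on $t$, $\sum c_i=1$ and $\sum c_i\theta_i=\sum c_i\theta_i^2=0$. The error in the compliance is therefore
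\begin{equation}\label{eq:e}
 e(t)=\sum_{i=1}^{n_s}c_i\,\omega_{st}(\theta_it).
\end{equation}
Below, $(c_i)$ may be any fixed non-zero real vector. In particular, $e=\omega_{st}$ is included.

\section{Settling rates for systems driven through the damper}\label{sec:3}

The transfer function may have very high peaks near the imaginary axis. The following lemma shows that each mode contributes only a bounded amount to its square integral.

\begin{lemma}\label{la:1}
Let $\|u_0\|\le1$. Then $\|Y(s)\|^2\le1/(4\re s)$ for $\re s>0$. For $0<\sigma\le1\le r$,
\[
 \int_{-r}^r\|Y(\sigma+i\xi)\|^2d\xi\le4\pi N(2r)+C\log(2r),
\]
with $C$ independent of $\sigma$ and $r$.
\end{lemma}
\begin{proof}
Let $s=\sigma+i\xi$ and $g=G(s)u_0$. Pairing $P(s)g=Bu_0$ with $sg$ and taking real parts gives
\[
 \sigma\|Y(s)\|^2+\|sB^*g\|^2=\re\langle u_0,sB^*g\rangle\le\|sB^*g\| .
\]
This proves the first bound, and also that $\|sB^*g\|\le1$. Pairing with $g$ instead now gives
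\[
 a(g)\le\|sg\|^2+|s|^{-1}.
\]
Let $\Pi$ be the orthogonal projection on the span of the $\varphi_n$ with $\lambda_n\le4r^2$. On the interval of integration $|s|^2\le2r^2$, so $\|(I-\Pi)sg\|^2\le a(g)/2$. It follows that $a(g)\le2\|\Pi sg\|^2+2/|s|$, and thus
\begin{equation}\label{eq:low}
 \|Y(s)\|^2\le4\|\Pi sg\|^2+3/|s| .
\end{equation}
Since $P(s)^*=P(\bar s)$, there holds $|\langle sg,\varphi_n\rangle|\le\|B^*\bar sP(\bar s)^{-1}\varphi_n\|$. The function $B^*sP(s)^{-1}\varphi_n$ is the Laplace transform of $B^*v(\cdot)$ for the initial state $(0,\varphi_n)$. By \eqref{eq:diss} and Plancherel's theorem,
\[
 \int_{\mathbb R}|\langle sg,\varphi_n\rangle|^2d\xi\le\pi .
\]
So the first term in \eqref{eq:low} contributes at most $4\pi N(2r)$. By \eqref{eq:Y}, $Y$ is bounded in a fixed disc around zero. Outside that disc, the second term in \eqref{eq:low} contributes at most $C\log(2r)$.
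\end{proof}

\begin{theorem}\label{th:1}
Consider \eqref{eq:sys} under assumption \eqref{eq:weyl}. For $k=1,2$ and $t\ge2$,
\begin{equation}\label{eq:rates}
 E_k(t)\le C\begin{cases}t^{-1},&p<2k,\\ t^{-1}\log t,&p=2k,\\ t^{-(2k-1)/(p-1)},&p>2k.\end{cases}
\end{equation}
If $p<2k$, then in addition $\|S(t)z_k\|^2=o(1/t)$ for every $u_0$, and
\begin{equation}\label{eq:refined}
 E_k\big((k+1)t\big)\le Ct^{-1}m(t)^{2k-p}.
\end{equation}
In particular, $\|\omega_{st}(t)\|$ and $\|e(t)\|$ are $o(t^{-1/2})$ when $p<4$.
\end{theorem}
\begin{proof}
Let $\|u_0\|\le1$ and $\mu\ge2$. Put $y_j=R(\mu)^{j-1}Y(\mu)=\Ab R(\mu)^jz_1$. Lemma \ref{la:1} gives $\|y_j\|^2\le\mu^{1-2j}$, and the resolvent identity gives
\[
 R(s)y_k=\frac{Y(s)}{(\mu-s)^k}-\sum_{j=1}^k\frac{y_j}{(\mu-s)^{k+1-j}} .
\]
Take $s=1/t+i\xi$, so that $|\mu-s|$ is comparable to $\mu+|\xi|$. The square integral of the sum is at most $C\mu^{-2k}$. By Lemma \ref{la:1} and \eqref{eq:weyl}, the integral of $\|Y\|^2$ over $|\xi|\le r$ is at most $C\min\{r^p,rt\}$. Monotonicity, Plancherel's theorem and a dyadic splitting of the $\xi$-axis therefore yield
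\begin{equation}\label{eq:master}
 e^{-2}t\|S(t)y_k\|^2\le\int_0^\infty e^{-2\tau/t}\|S(\tau)y_k\|^2d\tau
 \le C\sum_{r=\mu,2\mu,4\mu,\dots}\frac{\min\{r^p,rt\}}{r^{2k}},
\end{equation}
with $C$ independent of $\mu$. Furthermore,
\begin{equation}\label{eq:back}
 z_k=(\mu\Ab^{-1}-I)^ky_k .
\end{equation}

First let $\mu=2$. If $p\ge2k$, split the sum at $r=t^{1/(p-1)}$. It is $O(\log t)$ for $p=2k$ and $O(t^{(p-2k)/(p-1)})$ for $p>2k$. If $p<2k$, the sum is bounded. With \eqref{eq:back} this proves \eqref{eq:rates}. In the last case, letting $t\to\infty$ in the integral in \eqref{eq:master} shows that $\|S(\cdot)z_k\|^2$ is integrable. Being non-increasing, it is $o(1/t)$.

For \eqref{eq:refined} it may be assumed that $m(t)>0$, since otherwise $S(t)=0$. Take $\mu=\max\{2,1/m(t)\}$. Then $\|S(t)(\mu\Ab^{-1}-I)\|\le C$, so \eqref{eq:back} gives $\|S((k+1)t)z_k\|\le C\|S(t)y_k\|$. The sum in \eqref{eq:master} is at most $C\mu^{p-2k}\le Cm(t)^{2k-p}$.
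\end{proof}

A load in the range of $B$ always has $\omega_2=0$. The next lemma covers loads which accelerate the structure. It applies before the modes in $K\cap\ker B^*$ are removed.

\begin{lemma}\label{la:2}
Replace the right-hand side of \eqref{eq:sys} by $Bu_0+g$, where $g\in V$ and $\A g=Bu_1$ for some $u_1\in U$. Then the solution has the form \eqref{eq:form}, and the energy and the squared norm of its transient decay at the rates of Theorem \ref{th:1} for $k=1$ and $k=2$, respectively.
\end{lemma}
\begin{proof}
Let $\omega[u]$ be the solution of \eqref{eq:sys} for the input $u$, and let $\mathcal I$ denote integration from $0$ to $t$. Substitution shows that the solution is
\[
 \tfrac12t^2g+\omega[u_0]-\mathcal I\omega[B^*g]-\mathcal I^2\omega[u_1].
\]
Up to a polynomial, $\mathcal I^jS(t)z$ equals $\Ab^{-j}S(t)z$. Since $\Ab^{-1}$ is bounded, the solution is a polynomial plus a transient with the stated rates. The only possible term of degree above two is $-t^3\omega_1[u_1]/6$. It vanishes by \eqref{eq:iso} and \eqref{eq:chain}, because $Bu_1=\A g$.
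\end{proof}

There are also estimates in the opposite direction. Let $\Delta(t)$ be the supremum of $\|\omega_{st}(\tau)\|^2$ over $\tau\ge t$ and $\|u_0\|\le1$.

\begin{theorem}\label{th:2}
For the system \eqref{eq:sys} with \eqref{eq:weyl} the following holds.
\begin{enumerate}
\item[(a)] If $s$ is an eigenvalue of $\Ab$ with $\re s=-\gamma$, then $E_k(t)\ge\gamma|s|^{-2k}e^{-2\gamma t}$.
\item[(b)] If $p<4$, then $E_2(2t)\le2\Delta(t)+Ct^{-2}$ for $t\ge2$.
\item[(c)] Let $p<4$ and let $S(t)\to0$ strongly. There is a $\delta>0$ such that $\|\omega_{st}(t)\|=O(t^{-1/2-\delta})$ for every $u_0$ if and only if the system is polynomially stable.
\end{enumerate}
\end{theorem}
\begin{proof}
For $y=(g,h)\in\mathbf D(\Ab^*)$ there holds $\Ab^*y=(-h,\A g-\D h)$. With \eqref{eq:chain} this gives
\begin{equation}\label{eq:dual}
 \langle z_1,\Ab^*y\rangle=\langle u_0,B^*h\rangle,\qquad \re\langle\Ab^*y,y\rangle=-\|B^*h\|^2 .
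\end{equation}

(a) The number $s$ is also an eigenvalue of $\Ab^*=J\Ab J$. For a unit eigenvector $y$, \eqref{eq:dual} gives $\|B^*h\|^2=\gamma$ and
\[
 |\langle S(t)z_k,y\rangle|=e^{-\gamma t}|s|^{-k}|\langle u_0,B^*h\rangle| .
\]
Now take the supremum over $u_0$. Complexification does not change $E_k$.

(b) Let $W(t)$ be the second component of $S(t)\Ab^{-1}z_2$. It solves the unforced equation, and $S(t)z_2=(W,\dot W)$ with $\dot W=\omega_{st}$. Hence
\[
 \frac{d}{dt}\Big[\langle\dot W,W\rangle+\tfrac12\|B^*W\|^2\Big]=\|\dot W\|^2-a(W)=2\|\omega_{st}\|^2-\|S(t)z_2\|^2 .
\]
Since $\|W\|\le\|\Ab^{-1}\|\,\|S(t)z_2\|$, the bracket is bounded in absolute value by $C\|S(t)z_2\|^2$. Integration over $[t,2t]$ gives $tE_2(2t)\le2t\Delta(t)+CE_2(t)$, and $E_2(t)\le C/t$ by Theorem \ref{th:1}.

(c) Sufficiency follows from \eqref{eq:refined}. For necessity, assume without loss of generality that $\delta\le1/2$. The uniform boundedness principle and (b) give $E_2(t)=O(t^{-1-2\delta})$. Let $\|y_0\|=1$ and $y(t)=(g(t),h(t))=S(t)^*(\Ab^*)^{-2}y_0$. By \eqref{eq:dual},
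\[
 \langle u_0,B^*h(t)\rangle=\langle S(t)z_2,y_0\rangle,
\]
so $\|B^*h(t)\|^2\le E_2(t)$. Since $S(t)^*=JS(t)J$ tends strongly to zero,
\[
 \|y(t)\|^2=2\int_t^\infty\|B^*h(\tau)\|^2d\tau\le Ct^{-2\delta}.
\]
Thus $\|S(t)\Ab^{-2}\|=O(t^{-\delta})$. Generators of contraction semigroups satisfy the Kallman--Rota inequality $\|\Ab z\|^2\le4\|z\|\|\Ab^2z\|$, which gives $m(t)^2\le4\|S(t)\Ab^{-2}\|$.
\end{proof}

These statements concern the whole displacement field. At the damper itself there is the additional bound
\begin{equation}\label{eq:colloc}
 \|B^*\omega_{st}(2t)\|\le E_1(t)\|u_0\| .
\end{equation}
Indeed, let $z_1'$ belong to a second input $u_0'$. Then \eqref{eq:dual} with $y=JS(2t)z_2$ gives $\langle u_0',B^*\omega_{st}(2t)\rangle=\langle S(t)z_1',JS(t)z_1\rangle$.

\section{Lower bounds for boundary control systems}\label{sec:4}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain with outer normal $\mathbf n$. Consider
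\begin{equation}\label{eq:wave}
 \ddot\omega=\operatorname{div}(M\nabla\omega)\ \text{ in }\Omega,\qquad
 \mathbf n\cdot M\nabla\omega+b^2\dot\omega=b\,u_0\ \text{ on }\partial\Omega,
\end{equation}
with zero initial conditions. The matrix $M$ is symmetric, measurable, bounded and uniformly positive, and $b\in L^\infty(\partial\Omega)$ is not zero. This is \eqref{eq:sys} with $X=L^2(\Omega)$, $V=H^1(\Omega)$, $U=L^2(\partial\Omega)$ and $B^*v=bv|_{\partial\Omega}$. By the min-max principle, \eqref{eq:weyl} holds with $p=d$. Put
\[
 \mathcal E_1(t)=a(\omega_{st}(t))+\|\dot\omega_{st}(t)\|^2,\qquad \mathcal E_2(t)=\|e(t)\|^2,
\]
with $e$ as in \eqref{eq:e}, and
\[
 \phi_{k,d}(t)=\begin{cases}t^{-1}(\log t)^{d-2k},&d<2k,\\ t^{-1}\log t,&d=2k,\\ t^{-(2k-1)/(d-1)},&d>2k.\end{cases}
\]

\begin{theorem}\label{th:3}
Let $k\in\{1,2\}$. If $d<2k$, assume that $\partial\Omega$, $M$ and $b$ are of class $C^\infty$. Then $\mathcal E_k(t)\le C\phi_{k,d}(t)\|u_0\|^2$ for $t\ge2$.
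\end{theorem}
\begin{proof}
For $d\ge2k$ this follows from \eqref{eq:rates}. For smooth data with $b\not\equiv0$, the logarithmic decay theorem \cite{LR,Fu} states, in the energy space modulo constants, that $m(t)\le C/\log(2+t)$. Now apply \eqref{eq:refined}.
\end{proof}

\begin{theorem}\label{th:4}
Let $d\ge2$, $k\in\{1,2\}$ and $(k,d)\ne(2,4)$. Let $\rho$ be any positive function with $\rho(t)\to0$ as $t\to\infty$. Then there are a system \eqref{eq:wave}, with $\partial\Omega$ and $M$ of class $C^\infty$ and $b$ continuous, and an input $u_0\in L^2(\partial\Omega)$ such that
\[
 \limsup_{t\to\infty}\frac{\mathcal E_k(t)}{\rho(t)\,\phi_{k,d}(t)}=\infty .
\]
If $d\le2k$, then $b$ can be taken of class $C^\infty$ as well.
\end{theorem}

The medium will contain a sequence of wave guides, each of which touches one small damper. A step force on that damper excites a fixed fraction of all modes of a given wavelength. The guide is tuned so that many of their frequencies are well separated, and this prevents the damper from absorbing them quickly.
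\medskip

\begin{proof}
\emph{Step 1: the medium.}
Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=\mathbb T^{d-1}\times(0,\pi)$, with coordinates $x_1,\dots,x_d$. Repeated use of the map $(\vartheta,s)\mapsto\sqrt{2(s+s_0)}\,(\cos\vartheta,\sin\vartheta)$, with $s_0$ large, embeds $\overline\Omega$ smoothly in $\mathbb R^d$ and preserves volume. The form of \eqref{eq:wave} is preserved, since the smooth change of surface measure can be absorbed in $b$ and $u_0$. So it suffices to work on this $\Omega$.

Choose $\bar x_j$ and $\ell_j>0$, $j\ge1$, such that the intervals $|x_1-\bar x_j|\le3\ell_j$ are disjoint subsets of $(0,1)$. Let $M=\operatorname{diag}(1,M_2(x_1),\dots,M_d(x_1))$, where for $|x_1-\bar x_j|\le2\ell_j$
\[
 M_i=\alpha_i\quad(2\le i<d),\qquad M_d=\alpha_d+\alpha_1^2(x_1-\bar x_j)^2 .
\]
The vector $\alpha=\alpha^{(j)}$ will be chosen in the cube $[\eta_j,2\eta_j]\times[1,1+\eta_j]^{d-1}$. The functions $M_i-1$ are cut off smoothly inside $|x_1-\bar x_j|<3\ell_j$, and vanish outside these intervals. Fix $\eta_j>0$ so small that the $j$th piece has $C^j$-norm at most $2^{-j}$ for all $\alpha$ in the cube. Then $M$ is smooth and $I\le M\le2I$.

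The damping is $b=\sum_{j\ge0}b_j$ on the face $x_d=0$, and zero on the other face. Here $b_0\not\equiv0$ is a fixed smooth function with $0\le b_0\le1$ and support in $2<x_1<3$. For $j\ge1$, the function $b_j$ will be smooth and supported in $|x_1-\bar x_j|<\ell_j$, with $0\le b_j\le2^{-j}$. If $d\le2k$, it will also have $C^j$-norm at most $2^{-j}$. Thus $b$ has the asserted regularity.

The space $K$ consists of the constants. Testing the first equation of \eqref{eq:chain} with $1$ gives $\omega_1\int b^2=\langle Bu_0,1\rangle$. Testing it with $\omega_0$ minus its mean and using Poincar\'e's inequality then gives
\begin{equation}\label{eq:z1}
 \|z_1\|\le C\|Bu_0\|_{V^*},
\end{equation}
with $C$ independent of all the remaining choices.

It suffices to prove the following claim. \emph{For each $j$ there are $\alpha^{(j)}$, $b_j$, a unit vector $u_0$ and $T\ge2j$ such that, whatever is chosen for the other indices, $\mathcal E_k(t)\ge j\rho(t)\phi_{k,d}(t)$ for some $t\in[T/2,T]$.} Indeed, $\mathcal E_k(t)$ is the squared norm of a bounded linear function of $u_0$. So the uniform boundedness principle then provides one input as in the theorem.

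\smallskip
\emph{Step 2: the parameters.}
Fix $j$, translate $\bar x_j$ to zero, and write $\ell=\ell_j$, $\eta=\eta_j$. Fix an integer $L\ge10e^4/(\eta\ell^2)$. For a power of two $\lambda$, let
\[
 Q_\lambda=\{n\in\mathbb N^d\mid\lambda\le n_i<2\lambda\ \ (i<d),\quad L\lambda\le n_d<(L+1)\lambda\}.
\]
This set has $\lambda^d$ elements. Let $\Lambda$ be a large power of two, and define $Q$, $T$ and $\Sigma$ as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
case & $Q$ & $T$ & $\Sigma$\\ \hline
A: $d>2k$ & $Q_\Lambda$ & $T_0\Lambda^{d-1}$ & $\Lambda^{d-2}$\\
B: $d<2k$ & $Q_\Lambda$ & $e^{\Lambda/2}$ & $\Lambda^{d-2}$\\
C: $k=1$, $d=2$ & $\bigcup_{\sqrt\Lambda\le\lambda\le\Lambda}Q_\lambda$ & $\Lambda^{2j+4}$ & $\log\Lambda$
\end{tabular}
\end{center}
The constant $T_0$ is fixed in Step 4, and a small parameter $\varepsilon\in(0,1)$ appears in Step 5. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $j$. They do not depend on $\Lambda$, $\varepsilon$, $\alpha$, $n$, or the choices made for other indices. In all three cases
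\begin{equation}\label{eq:target}
 \Sigma\,\Lambda^{2-2k}/T\asymp\phi_{k,d}(t),\qquad t\in[T/2,T].
\end{equation}

\emph{Step 3: the trapped modes.}
Let $h_0,h_1,\dots$ be the normalized Hermite functions. For $n\in Q_\lambda\subset Q$ put $\varpi=\alpha_1n_d$ and $g_n(x_1)=\varpi^{1/4}h_{2n_1}(\sqrt\varpi\,x_1)$. Then
\begin{equation}\label{eq:osc}
 -g_n''+\varpi^2x_1^2g_n=\xi_n^2g_n,\qquad \xi_n=\sqrt{\varpi(4n_1+1)}\asymp\lambda .
\end{equation}
Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to one on $[-\ell,\ell]$ and supported in $(-2\ell,2\ell)$. Define
\[
 \psi_n=C_d\,\chi(x_1)g_n(x_1)\prod_{i=2}^d\cos(n_ix_i),\qquad
 \nu_n=\Big(\xi_n^2+\sum_{i=2}^d\alpha_in_i^2\Big)^{1/2}\asymp\lambda .
\]
The constant $C_d$ is such that, without $\chi$, these functions are orthonormal on $\mathbb R\times\mathbb T^{d-2}\times(0,\pi)$. Consequently
\begin{equation}\label{eq:bessel}
 \sum_{n\in Q}|\langle v,\psi_n\rangle|^2\le\|v\|^2,\qquad v\in X .
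\end{equation}
Each $\psi_n$ satisfies the Neumann condition, and $\A\psi_n=\nu_n^2\psi_n+r_n$ with
\[
 r_n=-C_d(2\chi'g_n'+\chi''g_n)\prod_{i=2}^d\cos(n_ix_i).
\]
Both $\psi_n$ and $r_n$ have mean zero.

Differentiation and multiplication by the variable map the span of $h_0,\dots,h_l$ into that of $h_0,\dots,h_{l+1}$, with norm at most $\sqrt{2(l+1)}$. Applying this $\lambda$ times gives
\[
 \|g_n\|_{L^2(|x_1|>\ell)}\le\ell^{-\lambda}\|x_1^\lambda g_n\|\le\Big(\frac{10\lambda}{\varpi\ell^2}\Big)^{\lambda/2}\le e^{-2\lambda}.
\]
The same bound holds for $g_n'$ with an extra factor $\sqrt{10\lambda\varpi}$. By Poincar\'e's inequality,
\begin{equation}\label{eq:res}
 |\langle v,r_n\rangle|\lesssim e^{-\lambda}a(v)^{1/2},\qquad v\in V .
\end{equation}
Since $h_{2l}(0)^2=\pi^{-1/2}4^{-l}\binom{2l}{l}\asymp l^{-1/2}$, there holds $|g_n(0)|\asymp1$. As $g_n$ is even, \eqref{eq:osc} gives
\[
 g_n(x_1)=g_n(0)\cos(\xi_nx_1)+\int_0^{x_1}\frac{\sin\xi_n(x_1-s)}{\xi_n}\,\varpi^2s^2g_n(s)\,ds .
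\]
On $|x_1|\le2/\Lambda$ the integral operator has norm $O(\Lambda^{-2})$ for the supremum norm. Hence on this interval
\begin{equation}\label{eq:cos}
 g_n(x_1)=g_n(0)\cos(\xi_nx_1)+O(\Lambda^{-2}).
\end{equation}

\emph{Step 4: separating the frequencies.}
Write $\nu_n^2=\alpha\cdot\Psi(n)$, with $\Psi(n)=(n_d(4n_1+1),n_2^2,\dots,n_d^2)$. The map $\Psi$ is injective. Choose $\alpha$ uniformly at random in its cube. For distinct $n,n'\in Q$, the event $|\nu_n-\nu_{n'}|<1/T$ implies $|\alpha\cdot(\Psi(n)-\Psi(n'))|\lesssim\Lambda/T$. So its probability is
\[
 \lesssim\frac{\Lambda}{T\,|\Psi(n)-\Psi(n')|}.
\]
In cases A and B there holds $|\Psi(n)-\Psi(n')|\gtrsim\Lambda|n-n'|$. Indeed, the last $d-1$ components control $n_i-n_i'$ for $i\ge2$, after which the first component controls $n_1-n_1'$. Summing over $n'$ gives a probability $\lesssim\Lambda^{d-1}/T$. In case C, the bounds $|\Psi(n)-\Psi(n')|\ge1$ and $\#Q\le2\Lambda^2$ give a sum $\lesssim\Lambda^3/T$.

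Let $Q'$ be the set of those $n\in Q$ for which $|\nu_n-\nu_{n'}|\ge1/T$ for all other $n'\in Q$. Fix $T_0$ sufficiently large. For large $\Lambda$, every $n\in Q$ then lies in $Q'$ with probability at least $1/2$. Hence $\alpha$ can be fixed so that
\begin{equation}\label{eq:Sigma}
 \sum_{n\in Q'}\nu_n^{-2}\ge\frac12\sum_{n\in Q}\nu_n^{-2}\asymp\Sigma .
\end{equation}

\emph{Step 5: the damper and the input.}
Fix a real smooth radial function $F$ on $\mathbb R^{d-1}$, supported in the unit ball and with $\|F\|_{L^2}=1$. Let $\int F=0$ in cases A and B, and $\int F\ne0$ in case C. The Fourier transform $\hat F$ is radial, analytic and not identically zero. So it has no zeros in a punctured neighbourhood of the origin.

Put $\zeta_n=(\xi_n,n_2,\dots,n_{d-1})$, so that $|\zeta_n|\asymp\lambda$ for $n\in Q_\lambda$. Let $\delta=\delta_0/\Lambda$ with $\delta_0\in(0,1)$ fixed and small. Then $|\hat F(\delta\zeta_n)|\gtrsim1$ for all $n\in Q$. In cases A and B this uses $|\delta\zeta_n|\asymp1$, and in case C it uses $\hat F(0)\ne0$.

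Fix a smooth function $\chi_0$ on $\mathbb R^{d-1}$ with $0\le\chi_0\le1$, equal to one on the unit ball and supported in the ball of radius two. With $x'=(x_1,\dots,x_{d-1})$, define on the face $x_d=0$
\[
 \beta=\sqrt{\varepsilon/T},\qquad b_j=\beta\,\delta^{(1-d)/2}\chi_0(x'/\delta),\qquad u_0=\delta^{(1-d)/2}F(x'/\delta).
\]
In case A, $\sup b_j\lesssim\sqrt\varepsilon$. In cases B and C, the $C^j$-norm of $b_j$ tends to zero as $\Lambda\to\infty$. So the requirements of Step 1 hold for small $\varepsilon$ and large $\Lambda$.

The load $f=Bu_0=b_ju_0$ has Fourier coefficients $\beta\hat F(\delta l)$, $l\in\mathbb Z^{d-1}$. By \eqref{eq:z1} and the trace theorem,
\begin{equation}\label{eq:energy}
 \|z_1\|^2\lesssim\|f\|_{H^{-1/2}}^2\lesssim\beta^2\sum_l\frac{|\hat F(\delta l)|^2}{1+|l|}\lesssim\beta^2\Sigma .
\end{equation}
For $d=2$ in case B, the last estimate uses $\hat F(0)=0$. The only damper which meets the support of $\psi_n$ is $b_j$. Therefore \eqref{eq:cos} gives
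\begin{equation}\label{eq:coupling}
 \|B^*\psi_n\|\lesssim\beta,\qquad
 |\langle f,\psi_n\rangle|=\beta\,\big|C_dg_n(0)\hat F(\delta\zeta_n)+O(\Lambda^{-2})\big|\gtrsim\beta .
\end{equation}

\emph{Step 6: the modes keep their energy until time $T$.}
Put $q_n(t)=\langle\omega_{st}(t),\psi_n\rangle$ and $Z_n=\nu_nq_n-i\dot q_n$. As $\psi_n$ has mean zero, $\dot q_n(0)=0$. By \eqref{eq:chain},
\[
 -\nu_n^2q_n(0)=\langle f,\psi_n\rangle-\omega_1\int_{\partial\Omega}b_j^2\psi_n-\langle\omega_0,r_n\rangle .
\]
By \eqref{eq:res} and \eqref{eq:energy}, the last two terms are $\lesssim(\beta^2+e^{-\sqrt\Lambda})\beta\sqrt\Sigma$, which is $o(\beta)$ as $\Lambda\to\infty$. So $Z_n(0)$ is real and $|Z_n(0)|\gtrsim\beta/\nu_n$. With \eqref{eq:Sigma} and \eqref{eq:energy} it follows that
\begin{equation}\label{eq:Theta}
 \Theta:=\sum_{n\in Q'}Z_n(0)^2\gtrsim\beta^2\Sigma\gtrsim\|z_1\|^2 .
\end{equation}
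Let $y=B^*\dot\omega_{st}$. Testing the unforced equation with $\psi_n$ gives
\begin{equation}\label{eq:Z}
 \dot Z_n=i\nu_nZ_n+i\langle y,B^*\psi_n\rangle+i\langle\omega_{st},r_n\rangle .
\end{equation}
The inequality of Montgomery and Vaughan \cite{MV} states that real frequencies with gaps at least $\gamma$ satisfy
\[
 \int_0^T\Big|\sum a_ne^{i\nu_n\tau}\Big|^2d\tau\le(T+2\pi/\gamma)\sum|a_n|^2 .
\]
Apply its dual form with $\gamma=1/T$ to each coordinate of $y$. With \eqref{eq:diss} this gives, for $0\le t\le T$,
\[
 \sum_{n\in Q'}\Big\|\int_0^te^{-i\nu_n\tau}y(\tau)\,d\tau\Big\|^2\le8T\int_0^t\|y(\tau)\|^2d\tau\le4T\|z_1\|^2 .
\]
Now solve \eqref{eq:Z} by variation of constants, and use \eqref{eq:coupling} for the damping term. By \eqref{eq:res}, the squares of the integrated residual terms sum to $\lesssim T^2\sum_\lambda\lambda^de^{-2\lambda}\|z_1\|^2$, where $\lambda$ runs over the blocks of $Q$. This is $o(\|z_1\|^2)$ in each of the three cases. Since $\beta^2T=\varepsilon$, \eqref{eq:Theta} yields
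\begin{equation}\label{eq:persist}
 \sum_{n\in Q'}\big|Z_n(t)-e^{i\nu_nt}Z_n(0)\big|^2\lesssim(\varepsilon+o(1))\,\Theta,\qquad0\le t\le T .
\end{equation}

\emph{Step 7: conclusion.}
By \eqref{eq:bessel} and $\nu_n\lesssim\Lambda$,
\[
 \mathcal E_1(t)\ge\sum_{n\in Q'}\big(\operatorname{Im}Z_n(t)\big)^2,\qquad
 \mathcal E_2(t)\gtrsim\Lambda^{-2}\sum_{n\in Q'}\Big(\sum_ic_i\re Z_n(\theta_it)\Big)^2 .
\]
The $\theta_i$ are positive and distinct. So the means of $\sin^2(\nu_nt)$ and of $(\sum_ic_i\cos(\nu_n\theta_it))^2$ over $[T/2,T]$ tend to $\frac12$ and $\frac12\sum c_i^2$ as $\Lambda\to\infty$, uniformly in $n$. Fix $\varepsilon$ sufficiently small. By \eqref{eq:persist} and the triangle inequality in $L^2(T/2,T;\ell^2(Q'))$, the mean of $\mathcal E_k$ over $[T/2,T]$ is then, for large $\Lambda$,
\[
 \gtrsim\Lambda^{2-2k}\Theta\gtrsim\varepsilon\,\Sigma\,\Lambda^{2-2k}/T .
\]
By \eqref{eq:target}, there is a $t\in[T/2,T]$ with $\mathcal E_k(t)\ge\kappa_j\phi_{k,d}(t)$, where $\kappa_j>0$ does not depend on $\Lambda$. Finally take $\Lambda$ so large that $T\ge2j$ and $\rho\le\kappa_j/j$ on $[T/2,\infty)$. This proves the claim.
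\end{proof}

Two questions are not settled by Theorem \ref{th:4}. For $(k,d)=(2,4)$, the parameters of case A give the statement with $t^{-1}$ in place of $t^{-1}\log t$, so a logarithmic gap remains. For $d>2k$, it is not decided whether smoothness of $b$ improves the rate. Note also that the lower bound for the compliance concerns estimates of the form \eqref{eq:e} only.

\section{Examples}\label{sec:5}

\subsection{String with a point damper}

Consider a string with fixed ends, with a damper and a unit step force at $x_0\in(0,1)$:
\[
 \omega_{tt}=\omega_{xx}+\big(1-\omega_t(x_0,t)\big)\delta_{x_0},\qquad\omega(0,t)=\omega(1,t)=0 .
\]
The decay of free vibrations depends on the Diophantine properties of $x_0$, see \cite{JTZ}. Since $p=1$, Theorem \ref{th:1} gives $\|\omega_{st}(t)\|^2=o(1/t)$ for every $x_0$. This cannot be improved. For every positive function $\rho(t)\to0$ there is a residual set of positions $x_0$ for which
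\begin{equation}\label{eq:string}
 \limsup_{t\to\infty}\ t\,\|\omega_{st}(t)\|^2/\rho(t)=\infty .
\end{equation}

To prove this, enlarge $\rho$ so that for large $t$ it is non-increasing and at least $1/t$, and put $\rho(\infty)=0$. Matching solutions at $x_0$ shows that every root of
\[
 \sinh s+\sinh(sx_0)\sinh(s(1-x_0))=0
\]
with $\re s\ne0$ is an eigenvalue of $\Ab$. A root $s\neq0$ on the imaginary axis requires $s\in i\pi\mathbb Z$ and $sx_0\in i\pi\mathbb Z$. So there is none for irrational $x_0$, whereas $i\pi n$ is a root for $x_0=l/n$.

Let $O_j$ be the set of those $x_0$ for which there is a root $s\ne0$ with $\gamma=|\re s|<1/j$ and $|s|^4\rho(1/\gamma)<1/j$. By Hurwitz's theorem, $O_j$ contains a neighbourhood of every rational point. The irrational points of $\bigcap_jO_j$ thus form a residual set. For such a point, Theorem \ref{th:2}(a) gives times $t_j=1/\gamma_j\to\infty$ with
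\[
 E_2(2t_j)\ge e^{-4}j\,\rho(t_j)/t_j .
\]
If \eqref{eq:string} failed, then Theorem \ref{th:2}(b) would give $E_2(2t)=O(\rho(t)/t)$, which is a contradiction.

\subsection{Euler--Bernoulli beam}

Consider the free beam of \cite[Section 5.2]{ZVS}, now with a measurable mass density and bending stiffness that are bounded above and away from zero. Let the damper and the force act together at any point $x_0$. Then $V=H^2$, $B^*v$ is a positive multiple of $v(x_0)$, and $p=1/2$. The rotation around $x_0$ spans $K\cap\ker B^*$ and is not excited.

By Theorem \ref{th:1}, the step response has the form \eqref{eq:form}, and the energy of the transient is $o(1/t)$. Since $U=\mathbb R$, this means $E_1(t)=o(1/t)$. By \eqref{eq:colloc}, the transient at the actuator satisfies $\omega_{st}(x_0,t)=o(1/t)$. Both statements remain true when $x_0$ is a node of a flexible mode, in which case the system is not even strongly stable.

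\subsection{Kirchhoff plate with a damping patch}

The plate of \cite[Section 5.3]{ZVS} is structurally damped everywhere. Consider instead a free plate on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$ which is damped only on a connected Lipschitz subdomain $\Omega_0$, however small. With $\mathcal Q$ the positive definite quadratic form of the bending energy,
\[
 V=H^2(\Omega),\qquad a(v)=\int_\Omega\mathcal Q(\nabla^2v),\qquad\|B^*v\|^2=\beta_0\int_{\Omega_0}\mathcal Q(\nabla^2v),\quad\beta_0>0 .
\]
Here $p=1$, and $K$ consists of the affine functions. Let the load $f$ be a bounded functional on $H^2(\Omega_0)$, for instance a point force or an edge force in $\overline{\Omega_0}$.

Choose $g\in C_c^\infty(\Omega_0)$ such that $\langle g,v\rangle=\langle f,v\rangle$ for all affine $v$. Poincar\'e's inequality on $\Omega_0$ gives $|\langle f-g,v\rangle|\le C\|B^*v\|$. Since $g$ is supported in $\Omega_0$, also $|a(g,v)|\le C\|B^*v\|$. So $f-g$ and $\A g$ lie in the range of $B$, and Lemma \ref{la:2} applies.

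The step response therefore has the form \eqref{eq:form}, with $\omega_2\ne0$ whenever the total force is not zero. The energy of the transient is $o(1/t)$, and the least squares estimate of the compliance has error $o(t^{-1/2})$. No condition on the shape of the plate or on the position of the patch is needed.

\end{document}
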